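# Bayesian Decisions from Ambiguity Sets That Do Not Shrink: Exact Conditions and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who holds coverage guarantees and other probability bounds can act by minimizing worst-case expected loss. Erol and Vohra [2026] show that her rule approaches the Bayes rule if her ambiguity set collapses to the true distribution. This paper finds the exact condition and the rate. When feature frequencies are known, the rule converges for every loss if and only if the ambiguity set lies, in the limit, in an explicit polyhedral cone with apex at the truth. It is then exactly Bayes after finitely many steps, although the set may keep full dimension. A second condition covers unknown frequencies bounded away from zero. With known frequencies, the largest regret $R$ of the rule over bounded losses and the Le Cam deficiency $\Gamma$ of the set satisfy

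$$R\le\Gamma\le\min\Big\{\sqrt{2R},\ R\big(\sqrt{\ln(e/R)}+2/\sqrt{\underline p}\big)^2\Big\},$$

where $\underline p$ is the smallest feature frequency. The bound is optimal up to an absolute constant, jointly in $R$ and $\underline p\le 1/4$. The leading constants in $\sqrt{2R}$ and $R\ln(1/R)$ are exact.

**Keywords:** ambiguity sets, coverage guarantees, robust decision making, regret, comparison of experiments

**JEL Codes:** D81; D83; C44.

## 1 Introduction

A robust decision rule protects against distributions that are not the true one, and that protection may be costly under the one that is. Take a decision maker who sees a feature $f$ and chooses an action whose loss depends on an unseen state $i$. She does not know the joint distribution $x^*$ of states and features. She knows a list of true statements about it, such as marginal frequencies and coverage guarantees. These define an ambiguity set $X$, and she minimizes worst-case expected loss over it. How much must she know before she acts as well as someone who knows $x^*$?

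The main theorem of Erol and Vohra [2026, Theorem 7.1] gives a sufficient condition. If a sequence of such sets collapses to $\{x^*\}$, then the minimax value converges to the Bayes risk, regret under $x^*$ vanishes, and the rule converges to the Bayes rule when that is unique. They give no converse, and they leave open which sequences of reports produce the collapse.

Our first question is what these conclusions require. Collapse is far from necessary. Theorem 4.1 replaces the point $x^*$ by a translated polyhedral cone $x^*+D$. With known feature frequencies, each of the three conclusions holds for all losses exactly when every limiting ambiguity set lies in this cone. Regret is then zero from some date on. With unknown frequencies the conclusions separate, and convergence of the rule corresponds to a weaker inclusion. Corollary 4.2 translates the cone condition into a condition on the reports, and settles the question about collapse as well.

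Our second question is the rate. The gap between the minimax value and the Bayes risk bounds regret from above. Its largest value over all losses, $\Gamma$, is a Le Cam deficiency. The difficulty is the lower bound: in a given problem, a decision maker can be very pessimistic and still choose the right actions. Our main result, Theorem 5.1, shows that she cannot do so in every problem. Some loss gives her regret at least $\Gamma^2/2$, whatever the numbers of states and features. Some loss gives her regret of order at least

$$\frac{\Gamma}{1/\underline p+\ln(1/\Gamma)}.$$

Theorem 6.1 shows that these bounds are best possible, including the logarithm.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the exact conditions, Section 5 the rate, and Section 6 the examples that show the rate is sharp. Two proofs are in the appendices.

## 2 Related Literature

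### Decisions from coverage guarantees

Andrews and Chen [2025], Kiyani et al. [2025a] and Wang and Dobriban [2026] study decisions based on confidence and prediction sets. Erol and Vohra [2026] add the observed marginals and ask what happens as further information arrives. We use their model. The inequality $R\le\Gamma$ is implicit in their proof, as is a bound on regret by the radius of the ambiguity set. Section 4.1 shows that the radius can be close to one while regret is zero for every loss.

### Least favorable experiments

That one experiment has lower Bayes risk than another for all losses exactly when it can be garbled into the other is due to Blackwell [1953]. Le Cam [1964] gave the quantitative version, and Gensbittel et al. [2022] give a form for joint distributions. Proposition 5.1 below is this known result. Huber and Strassen [1973], Buja [1984] and Hable [2007] ask when a set of models has a member that is least favorable for all problems at once. Theorem 4.1(a) is a polyhedral statement of that kind. The first family of generators of our cone consists, up to sign and scale, of the signal replacement directions of Cheng and Kim [2024].

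These results compare *values*. Our contribution concerns the *actions* of the minimax decision maker, evaluated under the true distribution. A comparison of values bounds her regret from above. We supply the necessary conditions and the sharp bounds from below.

### Decision-relevant information

Several recent papers identify the information needed for a given decision problem. Bennouna et al. [2025] characterize sufficient data for linear programs. Aigner et al. [2026] give tests for when a nominal decision is already distributionally robust. Kiyani et al. [2025b] show that decision calibration makes the best response to a forecast minimax, and our sufficiency proof uses the same kind of saddle point. We ask instead what is needed to serve all losses, and how much is lost when it is missing.

For binary forecasts, Hu and Wu [2024] bound the worst decision loss between the square of the calibration error and twice that error. This is the closest analogue of our quadratic bound that we know. Their decision maker holds the same beliefs in every problem. Ours responds to a least favorable distribution that moves when the loss is changed, so a loss designed to exploit her beliefs also changes them. We deal with this by following the minimax value along a path of losses. The path uses a default action, as in the reject option of Chow [1970] and in Andrews and Chen [2025].

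## 3 Model

Let $S$ and $F$ be finite sets of states and features. For $x\in\mathbb R^{S\times F}$ write $x_f=x(\cdot,f)$ and $p_f(x)=\sum_i x(i,f)$. The true distribution $x^*$ has feature frequencies $p_f>0$ and posteriors $z_f=x^*_f/p_f$. Put $\underline p=\min_f p_f$.

A *loss* is a finite action set $A$ with vectors $L_a\in[0,1]^S$, $a\in A$. A rule $q$ plays $a$ at $f$ with probability $q_{fa}$. Its expected loss and the Bayes risk are

$$\phi(x,q)=\sum_{f,a}q_{fa}\,L_a\cdot x_f,\qquad \psi_L(x)=\min_q\phi(x,q)=\sum_f\min_a L_a\cdot x_f .$$

An *ambiguity set* is a compact convex $X\subseteq\Delta(S\times F)$ that contains $x^*$. By the minimax theorem,

$$V(X,L):=\min_q\max_{x\in X}\phi(x,q)=\max_{x\in X}\psi_L(x).$$

A maximizer on the right is *least favorable*. We use two standard facts about saddle points. If $q$ is minimax and $\bar x$ is least favorable, then $q$ is Bayes at $\bar x$ and $\bar x$ maximizes $\phi(\cdot,q)$ on $X$. Conversely, any pair with these two properties consists of a minimax rule and a least favorable distribution.

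The *regret* of $q$ is $\phi(x^*,q)-\psi_L(x^*)$. Let $R(X)$ be the supremum of regret over all losses and all their minimax rules. Let

$$\Gamma(X)=\sup_L\,[V(X,L)-\psi_L(x^*)],\qquad r(X)=\max_{x\in X}\tfrac12\|x-x^*\|_1 .$$

A minimax rule has $\phi(x^*,q)\le V(X,L)$, and $|\phi(x,q)-\phi(x',q)|\le\frac12\|x-x'\|_1$ for all distributions $x,x'$. Hence

$$R(X)\le\Gamma(X)\le r(X).\tag{1}$$

We measure distance between ambiguity sets by the Hausdorff metric of $\frac12\|\cdot\|_1$. The functions $V(\cdot,L)$, $\Gamma$ and $r$ are 1-Lipschitz in it.

A *statistical information set* (SIS) is a list of statements $x(E)\ge b$, with $E\subseteq S\times F$ and $b\in[0,1]$. We take all of them to be true at $x^*$. Marginals and coverage guarantees are expressed this way, an equality being a pair of bounds on complementary events. The *slack* $\sigma(E)$ is $x^*(E)$ minus the largest bound listed for $E$, where that bound is zero if none is listed. The resulting ambiguity set is

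$$X(\sigma)=\Big\{x:\ \textstyle\sum_{i,f}x(i,f)=1,\ \ x(E)\ge x^*(E)-\sigma(E)\ \ \forall E\Big\}.$$

At date $t$ the decision maker holds an SIS, coverage guarantees included, with slacks $\sigma_t$. Write $X_t=X(\sigma_t)$. The sets need not be nested. A *limit set* is $X(\sigma)$ for a cluster point $\sigma$ of the bounded sequence $(\sigma_t)$.

**LEMMA 3.1** *If $\sigma_t\to\sigma$ along a subsequence, then $X_t\to X(\sigma)$ along it.*

*Proof.* Every cluster point of a sequence $x^t\in X_t$ satisfies the constraints of $X(\sigma)$. Conversely, fix $\epsilon\in(0,1)$. For large $t$ we have $\sigma_t\ge(1-\epsilon)\sigma$. Then $x^*+(1-\epsilon)(x-x^*)\in X_t$ for all $x\in X(\sigma)$. ∎

The theorem of Erol and Vohra [2026] says that $r(X_t)\to0$ implies the following, for every loss $L$ and every choice of minimax rules $q^t$ for $X_t$.

- **(C1)** $V(X_t,L)\to\psi_L(x^*)$.
- **(C2)** The regret of $q^t$ tends to zero.
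- **(C3)** If the Bayes rule $q^*$ at $x^*$ is unique, then $q^t\to q^*$.

Each label below refers to the statement for all losses and all such choices. (C1) implies (C2), and (C2) implies (C3) by compactness.

## 4 Exact Conditions for Convergence

Let $e_i$ and $e_f$ denote unit vectors. The array $w\otimes(e_f-e_g)$ moves a vector $w\in\mathbb R^S$ of probability from feature $g$ to feature $f$. Let $D$ be the convex cone generated by

$$z_f\otimes(e_f-e_g)\quad(f,g\in F),\qquad\quad \pm\, e_i\otimes(e_f-e_g)\quad(i\in S,\ z_f=z_g).$$

A move of the first kind sends to $f$ a parcel whose composition is the true posterior at $f$. A move of the second kind trades mass between features with the same true posterior. By the Farkas lemma, $D$ and the cone

$$P=\{\ell\in\mathbb R^{S\times F}:\ \ell_f\cdot z_f\le\ell_g\cdot z_f\ \ \forall f,g;\ \ \ell_f=\ell_g\text{ if }z_f=z_g\}$$

are polar to each other. Finally, let $Z$ be the set of distributions with $x_f=p_f(x)z_f$ for all $f$. These have the true posteriors and arbitrary feature frequencies. The two conditions of interest are

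$$X\subseteq x^*+D,\tag{2}$$

$$X\subseteq (X\cap Z)+D.\tag{3}$$

**THEOREM 4.1**

*(a) (C1) holds if and only if every limit set satisfies (2). In that case $\Gamma(X_t)\to0$.*

*(b) If (C2) or (C3) holds, every limit set satisfies (3).*

*(c) Suppose each limit set either satisfies (2), or satisfies (3) and contains no distribution that gives a feature probability zero. Then $R(X_t)\to0$. Moreover, for each loss there is a date after which every minimax rule is exactly Bayes at $x^*$.*

Thus, if the sets $X_t$ keep feature frequencies bounded away from zero, (C2) and (C3) are each equivalent to (3) for all limit sets.

*Proof.* **Sufficiency.** Let $X$ be a limit set and $L$ a loss. Choose a Bayes rule $q^*$ at $x^*$ that depends on $f$ only through $z_f$. Then $\ell_f=\sum_a q^*_{fa}L_a$ defines an element of $P$, and $\phi(x,q^*)=\langle\ell,x\rangle$.

Under (3), this function attains its maximum on $X$ at some $y\in X\cap Z$. Under (2) we may take $y=x^*$. The rule $q^*$ is Bayes at every point of $Z$, so $y$ is least favorable. In particular (2) gives $\Gamma(X)=0$. With Lemma 3.1, this proves sufficiency and the last claim in (a).

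For (c) it is enough to argue along a subsequence with $\sigma_t\to\sigma$. Put $X=X(\sigma)$. By hypothesis and compactness, there is $\beta>0$, independent of $L$, such that the point $y$ above has $p_f(y)\ge\beta p_f$ for all $f$. Let $\epsilon_t$ be the distance between $X_t$ and $X$. A minimax rule $q^t$ for $X_t$ satisfies

$$\phi(y,q^t)\le V(X_t,L)+\epsilon_t\le\psi_L(y)+2\epsilon_t.$$

Since $y$ has the true posteriors, the regret of $q^t$ is at most $2\epsilon_t/\beta$. So $R(X_t)\to0$.

For exactness we use the bound of Hoffman [1952]: the distance from a point to the solution set of a feasible linear system is at most a constant times its largest constraint violation, and the constant depends only on the coefficient matrix. Fix $L$. The least favorable distributions of $X_t$ are the $x$ for which some $v\in\mathbb R^F$ solves

$$x\in X(\sigma_t),\qquad v_f\le L_a\cdot x_f\ \ \forall f,a,\qquad \sum_f v_f\ge V(X_t,L).$$

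Only the right-hand sides depend on $t$. The point $x=y$, $v_f=\min_aL_a\cdot y_f$ has violations tending to zero. Hence there are least favorable $x^t\to y$. For large $t$ these give every feature positive probability, and $x^t(\cdot\mid f)\to z_f$. As $A$ is finite, eventually every action optimal at $x^t(\cdot\mid f)$ is optimal at $z_f$. Every minimax rule is Bayes at $x^t$, and so it is Bayes at $x^*$.

**Necessity.** Fix $\ell\in P$ and $\epsilon>0$, and add a quadratic score:

$$\ell^\epsilon(i,f)=\ell(i,f)+\epsilon\|e_i-z_f\|_2^2 .$$

Then $(\ell^\epsilon_g-\ell^\epsilon_f)\cdot z_f\ge\epsilon\|z_f-z_g\|_2^2$. For each distinct posterior $z=z_f$, create an action $a_z$ with loss vector $\ell^\epsilon_f$. For each $j\in S$, create also an action with loss vector

$$\ell^\epsilon_f+\lambda\big[(z(j)+\epsilon)\mathbf 1-e_j\big].$$

This is $a_z$ together with a slightly overpriced bet on state $j$. Take $\lambda>0$ smaller than every nonzero $\epsilon\|z_f-z_g\|_2^2$. The unique Bayes rule $q^*$ at $x^*$ then plays $a_{z_f}$ at $f$, and $\phi(x,q^*)=\langle\ell^\epsilon,x\rangle$. A positive affine change of scale puts this loss in $[0,1]$ and affects nothing below.

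Let $X$ be a limit set. Under (C1), $V(X,L)=\psi_L(x^*)$. A minimax rule for $X$ therefore has zero regret and equals $q^*$. It follows that $\langle\ell^\epsilon,x-x^*\rangle\le0$ on $X$. Letting $\epsilon\to0$ and varying $\ell$ over $P$ gives (2).

Under (C3), $q^*$ is a limit of minimax rules, so it is minimax for $X$ by Lemma 3.1. It is therefore Bayes at some maximizer $y^\epsilon$ of $\langle\ell^\epsilon,\cdot\rangle$ on $X$. No bet is profitable there, which means

$$y^\epsilon(j,f)\le(z_f(j)+\epsilon)\,p_f(y^\epsilon)\qquad\forall j,f.$$

A cluster point $y$ as $\epsilon\to0$ maximizes $\langle\ell,\cdot\rangle$ on $X$ and has $y_f\le p_f(y)z_f$. Both sides have the same sum, so $y\in Z$. Thus every $\ell\in P$ has the same maximum on $X$ as on $X\cap Z$. The set $(X\cap Z)+D$ is closed and convex, and any linear functional bounded above on it belongs to $P$. No point of $X$ can be strictly separated from it, which proves (3). ∎

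**COROLLARY 4.1 (KNOWN FREQUENCIES)** *Suppose $\max_{x\in X_t}|p_f(x)-p_f|\to0$ for all $f$, as happens when the marginals are observed. Then (C1), (C2) and (C3) are equivalent. They hold if and only if every limit set satisfies (2).*

*Proof.* Every limit set has $X\cap Z=\{x^*\}$, so (3) reduces to (2). ∎

For a slack vector $\sigma$, let $\mathcal T(\sigma)$ be the convex cone generated by the constant arrays $\pm\mathbf 1$ and the indicators of the events with $\sigma(E)=0$.

**COROLLARY 4.2 (CONDITIONS ON THE REPORTS)** *The sets $X_t$ collapse to $\{x^*\}$ if and only if $\mathcal T(\sigma)=\mathbb R^{S\times F}$ at every cluster point $\sigma$. (C1) holds if and only if $\mathcal T(\sigma)\supseteq-P$ at every cluster point.*

*Proof.* By linear programming duality, $x^*$ minimizes $\langle w,\cdot\rangle$ on $X(\sigma)$ if and only if $w\in\mathcal T(\sigma)$. The set $X(\sigma)$ is a singleton exactly when this is so for every $w$. It satisfies (2) exactly when this is so for every $w\in-P$. ∎

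### 4.1 An Example in Which Nothing Shrinks

Let $S=F=\{1,\dots,n\}$, $n\ge2$, with uniform marginals and $z_f=(1-\beta)e_f+\beta\mathbf 1/n$, where $0<\beta<1$. The decision maker knows the marginals and the bounds $x(i,f)\le\beta/n^2$ for $i\ne f$. When $n=2$ this is the rationalizable set of Erol and Vohra for the confidence sets $C_f=\{f\}$ at level $1-\beta/2$.

The set $X$ has dimension $(n-1)^2$, the most the marginals allow. It contains the diagonal distribution, so $r(X)\ge\beta(1-1/n)$, which can be arbitrarily close to one.

Now take $x\in X$ and put $d=x-x^*$. Its row and column sums vanish, and $w_{fg}:=-d(f,g)\ge0$ for $f\ne g$. The vanishing sums give

$$\sum_{f\ne g}w_{fg}(e_f-e_g)=0,\qquad \sum_{f\ne g}w_{fg}\,e_f\otimes(e_f-e_g)=d .$$

Therefore $\sum_{f\ne g}w_{fg}\,z_f\otimes(e_f-e_g)=(1-\beta)d$, and (2) holds. For every loss, every minimax rule is Bayes.

**REMARK 1 (THE TWO CONDITIONS DIFFER)** *Let $x^*$ be uniform on the diagonal of the same space. Suppose the reports say that the diagonal has probability one and that each of its cells has probability at least $1/(2n)$. Then $X\subseteq Z$, so (C2) and (C3) hold for the constant sequence $X_t=X$. The state marginal varies over $X$, while moves in $D$ preserve it. So (C1) fails.*

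## 5 The Rate of Convergence

We first recall what $\Gamma$ measures. A *garbling* is a stochastic matrix $G$ on $F$, acting by $(xG)(i,g)=\sum_f x(i,f)G_{fg}$. The following is Le Cam's randomization criterion in our notation.

**PROPOSITION 5.1** $\ \Gamma(X)=\max_{x\in X}\min_G\frac12\|xG-x^*\|_1$.

*Proof.* For all $L$ and $G$, $\psi_L(x)\le\psi_L(xG)\le\psi_L(x^*)+\frac12\|xG-x^*\|_1$. This gives one inequality. For the other, $\frac12\|xG-x^*\|_1$ is the maximum of $\langle\ell,xG-x^*\rangle$ over $\ell\in[0,1]^{S\times F}$. By the minimax theorem, some such $\ell$ satisfies

$$\min_G\tfrac12\|xG-x^*\|_1=\min_G\langle\ell,xG\rangle-\langle\ell,x^*\rangle .$$

Read $\ell$ as a loss with action set $F$. The right side is at most $\psi_\ell(x)-\psi_\ell(x^*)$. ∎

The main result is that this quantity also bounds regret from below.

**THEOREM 5.1** *Let $X$ be an ambiguity set whose members all have feature marginal $p$. Write $R=R(X)$ and $\Gamma=\Gamma(X)$. Then $R\le\Gamma$ and*

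$$\Gamma\le\sqrt{2R}.\tag{4}$$

*If $R>0$, then also*

$$\Gamma\le R\left(\sqrt{\ln(e/R)}+\frac{2}{\sqrt{\underline p}}\right)^{2}.\tag{5}$$

Neither bound involves the number of states. Substituting (4) into the logarithm in (5) gives, for $\Gamma>0$,

$$\max\left\{\frac{\Gamma^2}{2},\ \frac{\Gamma}{\big(\sqrt{\ln(2e/\Gamma^2)}+2/\sqrt{\underline p}\big)^2}\right\}\le R\le\Gamma .$$

So along any sequence of reports with known feature frequencies, the largest regret vanishes at the rate $\Gamma(X_t)$, up to one logarithmic factor.

We derive (4) from a stronger statement about a single loss. For $c\in[0,1]$, let $L^c$ be $L$ with one added *default* action that costs $c$ in every state.

**PROPOSITION 5.2** *Let $X$ be any ambiguity set and put $\eta=\max_{x\in X}\frac12\sum_f|p_f(x)-p_f|$. Fix $L$, and let $\rho(c)$ be the smallest regret of a minimax rule for $L^c$. Then*

$$V(X,L)-\psi_L(x^*)\le\eta+\Big(2\int_0^1\rho(c)\,dc\Big)^{1/2}.$$

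*Proof.* The set of minimax rules has closed graph in $c$, so $\rho$ is lower semicontinuous and the integral exists. Put $u_f^*=\min_aL_a\cdot z_f$ and

$$v(c)=V(X,L^c),\qquad v^*(c)=\psi_{L^c}(x^*)=\sum_fp_f\min\{u^*_f,c\}.$$

Both functions are Lipschitz and vanish at zero. Also $v(1)=V(X,L)$ and $v^*(1)=\psi_L(x^*)$.

Take a minimax rule for $L^c$ with regret $\rho(c)$, and let $\theta_f$ be its probability of the default at $f$. Keeping this rule when the cost rises to $c'>c$ shows that

$$v(c')\le v(c)+(c'-c)\Big(\eta+\sum_fp_f\theta_f\Big).$$

The derivative of $v^*$ is $\sum_{f:u_f^*>c}p_f$ almost everywhere. So for almost every $c$,

$$v'(c)-v^{*\prime}(c)\le\eta+\sum_{f:\,u^*_f<c}p_f\theta_f .\tag{6}$$

At the features in this sum, the default is a mistake:

$$\rho(c)\ge\sum_{f:\,u^*_f<c}p_f\theta_f\,(c-u^*_f).\tag{7}$$

For $h>0$, $d\ge0$ and $\theta\in[0,1]$, we have $\theta\le\theta d/h+(1-d/h)^+$. Apply this in (6) with $d=c-u_f^*$, use (7), and integrate over $c$. The result is

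$$v(1)-v^*(1)\le\eta+\frac1h\int_0^1\rho(c)\,dc+\frac h2 .$$

Take the infimum over $h$. ∎

*Proof of Theorem 5.1.* The first claim is (1). Proposition 5.2 with $\eta=0$ and $\rho\le R$ gives (4). Appendix A proves (5). ∎

The reason for (4) is that a decision maker who overestimates her loss will pay too much to avoid it. One extra action at a uniformly drawn price is enough to expose this, however she breaks ties. The proof of (5) offers her many default actions at once, with geometrically increasing weights.

**REMARK 2 (RARE FEATURES)** *Under the hypothesis of Theorem 5.1, (7) gives $p_f\theta_f\le\min\{1,R/(c-u_f^*)\}$ for $c>u_f^*$. Integrating (6) yields $\Gamma\le|F|\,R\ln(e/R)$ for $R>0$, with no dependence on $\underline p$. For equally likely features, (5) improves the product $|F|\ln(e/R)$ to a constant times the sum $|F|+\ln(e/R)$.*

## 6 Sharpness

Let $\omega_m(\epsilon)$ be the supremum of $\Gamma(X)$ over all finite $S$ and $F$, all $x^*$ with $\underline p\ge1/m$, and all ambiguity sets $X$ that come from an SIS, fix both marginals, and have $R(X)\le\epsilon$.

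**THEOREM 6.1**

*(a) Up to absolute constant factors, for all $m\ge4$ and $\epsilon\in(0,1]$,*

$$\omega_m(\epsilon)\asymp\min\big\{\sqrt\epsilon,\ \epsilon\,(m+\ln(1/\epsilon))\big\}.$$

*(b) For all $\epsilon\in(0,1]$, $\ \sqrt{2\epsilon}-\epsilon\le\sup_m\omega_m(\epsilon)\le\sqrt{2\epsilon}$.*

*(c) For each $m\ge4$, $\ \omega_m(\epsilon)/(\epsilon\ln(1/\epsilon))\to1$ as $\epsilon\to0$.*

*(d) For each $\alpha\in(0,1)$, some ambiguity set given by marginals and a $1-\alpha$ coverage guarantee has $R=\Gamma=\alpha$.*

The proof uses two examples. Each fixes both marginals and is defined by finitely many linear constraints with rational coefficients on the variables. Lemma B.1 turns any such set into one that comes from an SIS, with the same $p$, $R$ and $\Gamma$.

**Example 6.1 (Evenly spaced posteriors)** Fix integers $n\ge2$, $k\ge1$ and a number $\gamma\in(0,1)$. Let $S=\{1,\dots,n\}$ and $F=S\times\{0,\dots,k-1\}$, with equally likely features. Put

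$$\delta=(1-\gamma)/k,\qquad w_i(u)=(1-u)e_i+u\mathbf 1/n .$$

Let $x^s$ have posterior $w_i(j\delta+s)$ at feature $(i,j)$. Take $x^*=x^0$ and $X=\{x^s:0\le s\le\gamma\}$. We claim

$$\Gamma\ge\Big(1-\frac1n\Big)\gamma,\qquad R\le\frac\gamma k+\frac{\gamma^2}{2(1-\gamma)}.\tag{8}$$

*The value gap.* Under the 0–1 loss for guessing the state, the Bayes loss at $w_i(u)$ is $(1-1/n)u$. This gives the first inequality.

*The regret.* Fix any $L$. The function $h_i(u)=\min_aL_a\cdot w_i(u)$ is concave and piecewise linear on $[0,1]$. Let $\mu_i$ be the measure on $(0,1)$ that records the drops in its slope. The average $\bar h$ of the $h_i$ has slope at most one. The vectors $w_i(u)$ average to $\mathbf 1/n$, so $\bar h(u)\le\bar h(1)$, and the final slope of $\bar h$ is non-negative. The average $\bar\mu$ of the $\mu_i$ therefore has mass at most one.

A minimax rule is Bayes at some $x^s$. At $(i,j)$, put $u=j\delta$. The rule's loss along $w_i$ is an affine function that lies above $h_i$ and touches it at $u+s<1$. Its slope is at least the right derivative $h_i'(u+s)$. Its conditional regret is thus at most

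$$h_i(u+s)-s\,h_i'(u+s)-h_i(u)=\int_{(u,u+s]}(c-u)\,\mu_i(dc).$$

Averaging over features bounds the regret by

$$\frac1k\int\sum_j(c-j\delta)\mathbf 1[0<c-j\delta\le\gamma]\,\bar\mu(dc)\le\frac1k\sum_{l\ge0}(\gamma-l\delta)^+\le\frac1k\Big(\gamma+\frac{\gamma^2}{2\delta}\Big).$$

This proves (8).

**Example 6.2 (The logarithm)** The construction adapts the equal-revenue demand curve of monopoly pricing. Let $S=\{0,1\}$, with four equally likely features. Fix $0<\epsilon\le1/20$ and put $k=\lfloor1/(20\epsilon)\rfloor$. Let $\chi$ be the concave function on $[0,2k\epsilon]$ with $\chi(0)=0$ and slope $1/j$ on $[2(j-1)\epsilon,2j\epsilon]$. Its left derivative satisfies $v\chi'(v)\le2\epsilon$.

The set $X$ consists of the distributions whose posterior probabilities of state 1 are

$$(0.2-v+w,\ \ 0.4+v,\ \ 0.6-v,\ \ 0.8+v-w),\qquad 0\le v\le2k\epsilon,\quad 0\le w\le\chi(v).$$

Note that $w\le v\le0.1$. The truth is $v=w=0$. We claim

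$$\Gamma\ge\epsilon\ln\frac1{20\epsilon},\qquad R\le\epsilon.\tag{9}$$

*The value gap.* Under 0–1 loss the Bayes risk is $0.3+w/2$. So $\Gamma\ge\chi(2k\epsilon)/2=\epsilon\sum_{j\le k}1/j\ge\epsilon\ln(k+1)$.

*The regret.* Fix a loss, a minimax rule and a least favorable $(v,w)$. If $v=0$ the regret is zero, so suppose $v>0$. Let $b_f\in[-1,1]$ be the rule's loss at $f$ in state 1 minus its loss there in state 0. Put $B=b_1-b_2+b_3-b_4$. On $X$, the rule's expected loss is a constant plus $\frac14[(b_1-b_4)w-Bv]$.

The point $(v,w)$ maximizes this expression. Comparing it with $(v',\min\{w,\chi(v')\})$ for $v'<v$ gives $B(v-v')\le2(\chi(v)-\chi(v'))$. Hence $Bv\le2v\chi'(v)\le4\epsilon$.

Let $h$ be the Bayes loss as a function of the posterior, and let $\beta$ be the slope of its chord from $0.2$ to $0.4$. The rule's loss lines at features 1 and 2 support $h$ at $0.2-v+w$ and $0.4+v$. By concavity, $b_1\ge\beta\ge b_2$, and $h$ lies below the extended chord at both points. The conditional regrets at these features are therefore at most $(b_1-\beta)(v-w)$ and $(\beta-b_2)v$. Their sum is at most $(b_1-b_2)v$. In the same way, features 3 and 4 contribute at most $(b_3-b_4)v$. The regret is at most $Bv/4\le\epsilon$, which proves (9).

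*Proof of Theorem 6.1.* The right sides of (4) and (5) increase in $R$ on $(0,1]$. This gives the upper bounds in (a), (b) and (c).

For the lower bound in (a), use (8) with $n=2$, $k=\lfloor m/2\rfloor$ and $\gamma=\frac12\min\{k\epsilon,\sqrt\epsilon\}$. Then $R\le\epsilon$, so $\omega_m(\epsilon)\ge\frac1{16}\min\{m\epsilon,\sqrt\epsilon\}$. If $\epsilon>1/400$ this suffices, because $\ln(1/\epsilon)<2m$. Otherwise (9) gives in addition $\omega_m(\epsilon)\ge\frac12\epsilon\ln(1/\epsilon)$, and the larger of the two bounds has the stated order.

For (b), take any $0<\gamma<\sqrt{2\epsilon+\epsilon^2}-\epsilon$, so that $\gamma^2/(2(1-\gamma))<\epsilon$. Let $k,n\to\infty$ in (8). The lower bound in (c) is (9).

For (d), let $S=F=\{1,\dots,n\}$ with $n\ge1/(1-\alpha)$. Let $x^*$ be uniform on the diagonal and $C_f=\{f\}$. Then $r(X)\le\alpha$. Take 0–1 loss with a default of cost $\alpha$. The rule that always plays the default has constant loss. It is Bayes at the member of $X$ that spreads miscoverage $\alpha$ evenly over the wrong states. So it is minimax, and its regret is $\alpha$. Now apply (1). ∎

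## 7 Conclusion

The radius of an ambiguity set can be a poor guide to the quality of the decisions it produces. With known feature frequencies, ambiguity in the directions of $D$ costs nothing, and ambiguity in any other direction causes regret for some loss. The deficiency $\Gamma$ determines that regret within the limits of Theorem 5.1, and Theorem 6.1 shows that these limits are sharp.

**REMARK 3 (WHAT REMAINS OPEN)** *If feature frequencies can approach zero within the ambiguity sets, we have shown that (3) is necessary for (C2) and that (2) is sufficient, but we have not found an exact condition. The sharpness in Theorem 6.1 is over all finite state spaces and is expressed through $\underline p$. We have not determined the best bound for SISs on a fixed state space, or the best bound in terms of $|F|$ alone.*

## A Proof of Inequality (5)

The case $R=1$ is trivial, so let $0<R<1$. Fix a loss $L$ and put $N=\lceil2/\underline p\rceil$. For $x\in X$ let $u_f(x)=\min_aL_a\cdot x_f/p_f$, with right-continuous quantile function

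$$Q_x(s)=\min\Big\{c:\sum_{f:\,u_f(x)\le c}p_f>s\Big\},\qquad 0\le s<1 .$$

Each step of $Q_x$ has length at least $\underline p\ge2/N$. Write $u_f^*$ and $Q_*$ for these objects at $x^*$. Define

$$\xi_k(x)=\int_{k/N}^{(k+1)/N}(Q_x-Q_*)\,ds,\qquad k=0,\dots,N-1 .$$

Then $\xi_k\le1/N$ and $\sum_k\xi_k(x)=\psi_L(x)-\psi_L(x^*)$.

A *profile* is a sequence $0\le M_0\le\dots\le M_{N-1}\le1$. Setting $M_{-1}=0$ and $M_N=1$, its *weights* are $\nu_k=M_k-M_{k-1}$ for $k=0,\dots,N$. Summation by parts gives

$$W(M):=\max_{x\in X}\sum_{k=0}^{N-1}(1-M_k)\,\xi_k(x)=\max_{x\in X}\sum_{k=0}^N\nu_k\int_0^{k/N}(Q_x-Q_*)\,ds .$$

At $M\equiv1$ this is zero. At $M\equiv0$ it is $V(X,L)-\psi_L(x^*)$. We move from the first profile toward the second and bound each increase in $W$ by the regret in an auxiliary problem.

**LEMMA A.1** *For each profile there are a maximizer $\bar x$ in $W(M)$ and numbers $\rho_0,\dots,\rho_{N-1}\ge0$, with $\rho_N=0$, such that*

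$$\sum_k\nu_k\rho_k\le R,\qquad \xi_k(\bar x)\le\rho_k+\rho_{k+1}\quad(0\le k<N).$$

*Proof.* **An auxiliary game.** Let $Y_k$ be the set of partial rules that act with total probability $k/N$:

$$Y_k=\Big\{y\in\mathbb R_+^{F\times A}:\ \sum_ay_{fa}\le1\ \ \forall f,\quad\sum_{f,a}p_fy_{fa}=k/N\Big\}.$$

Extend $\phi$ linearly to partial rules. The cheapest member of $Y_k$ at $x$ acts where $u_f(x)$ is lowest, so $\min_{y\in Y_k}\phi(x,y)=\int_0^{k/N}Q_x\,ds$.

Take a saddle point $(\bar x,(y^k)_k)$ of $\sum_k\nu_k\phi(x,y^k)$ on $X\times\prod_kY_k$. Then $\bar x$ attains $W(M)$. Each $y^k$ minimizes $\phi(\bar x,\cdot)$ on $Y_k$. This is automatic if $\nu_k>0$, and we choose $y^k$ this way if $\nu_k=0$.

Put $c_k=Q_{\bar x}(k/N)$ for $k<N$, and $c_N=1$. Let $\theta_f^k=1-\sum_ay^k_{fa}$, so that $\sum_fp_f\theta^k_f=1-k/N$. Optimality of $y^k$ means that it uses only actions optimal at $\bar x(\cdot\mid f)$, and that

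$$\theta^k_f=0\ \text{ if }u_f(\bar x)<c_k,\qquad\theta^k_f=1\ \text{ if }u_f(\bar x)>c_k .\tag{10}$$

Complete $y^k$ to a rule $q^k$ for $L^{c_k}$ by playing the default with probability $\theta^k_f$. By (10), $q^k$ is Bayes at $\bar x$.

**A loss that realizes the game.** Let the decision maker choose one action $a_k$ in each problem $L^{c_k}$ and incur the loss vector $\sum_k\nu_kL^{c_k}_{a_k}$. This is a loss with finitely many actions and values in $[0,1]$. The product of the rules $q^k$ is Bayes at $\bar x$. Because the feature marginal is fixed, its expected loss at any $x\in X$ is

$$\sum_k\nu_k\big[\phi(x,y^k)+(1-k/N)\,c_k\big].$$

This is maximized at $\bar x$. The product rule is therefore minimax, and its regret is at most $R$.

That regret is the $\nu$-weighted sum of the regrets of the $q^k$. For $k<N$, the regret of $q^k$ is at least

$$\rho_k:=\sum_fp_f\theta^k_f\,(c_k-u^*_f)^+ .$$

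This proves the first claim.

**The increments.** The masses $p_f\theta^k_f$ are at most $p_f$ and sum to $1-k/N$. Subject to these constraints, $\rho_k$ is smallest when they sit on the largest values of $u^*_f$. Hence

$$\rho_k\ge\int_{k/N}^1(c_k-Q_*)^+\,ds.\tag{11}$$

If $Q_{\bar x}$ is constant on $[k/N,(k+1)/N)$, then (11) gives $\xi_k(\bar x)\le\rho_k$.

Otherwise $Q_{\bar x}$ has a jump at some $\tau\in(k/N,(k+1)/N)$. Steps have length at least $2/N$. So this is the only jump in the interval, $k+1<N$, and $Q_{\bar x}=c_{k+1}$ on $[\tau,(k+1)/N]$. By (11), the part of $\xi_k(\bar x)$ to the left of $\tau$ is at most $\rho_k$.

For the remaining part, the set $H=\{f:u_f(\bar x)\ge c_{k+1}\}$ has mass $1-\tau$. The set $\{f:u^*_f\le Q_*(\tau)\}$ has mass greater than $\tau$. Some feature $g$ lies in both. By (10), $\theta^{k+1}$ vanishes outside $H$, so

$$\sum_{f\in H}p_f(1-\theta_f^{k+1})=\frac{k+1}N-\tau\le\frac1N .$$

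It follows that $p_g\theta_g^{k+1}\ge p_g-1/N\ge1/N$. Therefore

$$\rho_{k+1}\ge\frac1N\big(c_{k+1}-Q_*(\tau)\big)^+\ge\int_\tau^{(k+1)/N}(Q_{\bar x}-Q_*)\,ds .$$

Adding the two parts completes the proof. ∎

**LEMMA A.2** *Let $M\ge M'$ be profiles, and let $\nu'$ be the weights of $M'$. Put $d_k=M_k-M'_k$, with $d_{-1}=0$. If $\kappa\ge0$ and $d_k+d_{k-1}\le\kappa\nu'_k$ for $0\le k<N$, then $W(M')\le W(M)+\kappa R$.*

*Proof.* Apply Lemma A.1 to $M'$. Then

$$W(M')-W(M)\le\sum_{k<N}d_k\,\xi_k(\bar x)\le\sum_{k<N}(d_k+d_{k-1})\rho_k\le\kappa R.\qquad∎$$

Fix $\lambda>1$ and put $J=\ln(1/R)$. We lower the profile in two stages.

**Stage 1.** For $t=0,\dots,N-1$ let $M^t_k=\min\{1,\lambda^{k-t}\}$. Then $W(M^0)=0$. Consider the step from $M=M^t$ to $M'=M^{t+1}$.

For $k>t+1$, both $d_k$ and $d_{k-1}$ vanish. For $k\le t+1$ we have $d_k\le(\lambda-1)M'_k$ and $M'_{k-1}\le M'_k/\lambda$. So $\nu_k'\ge(1-1/\lambda)M'_k$ and

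$$d_k+d_{k-1}\le(\lambda-1)(1+1/\lambda)M'_k\le(\lambda+1)\nu'_k .$$

By Lemma A.2, $W(M^{N-1})\le(N-1)(\lambda+1)R$.

**Stage 2.** Starting from $M^{N-1}$, multiply the entries with $k<N$ by $e^{-J/n}$, and do so $n$ times. At each step $d_k=(e^{J/n}-1)M'_k$ and $M'_{k-1}\le M'_k/\lambda$ for $0\le k<N$. Lemma A.2 applies with

$$\kappa=(e^{J/n}-1)\frac{\lambda+1}{\lambda-1}.$$

The final profile is $R\,M^{N-1}$ for every $n$. Letting $n\to\infty$ gives

$$W(R\,M^{N-1})\le R\Big[(N-1)(\lambda+1)+\frac{\lambda+1}{\lambda-1}J\Big].$$

The entries of this profile are at most $R$, and $\xi_k\le1/N$. So $V(X,L)-\psi_L(x^*)\le W(R\,M^{N-1})+R$. Choose $\lambda=1+\sqrt{2J/(N-1)}$. Then

$$V(X,L)-\psi_L(x^*)\le R\Big[\big(\sqrt J+\sqrt{2(N-1)}\big)^2+1\Big]\le R\big(\sqrt{J+1}+\sqrt{2(N-1)}\big)^2 .$$

Since $N-1\le2/\underline p$ and $L$ was arbitrary, (5) follows. ∎

## B Linear Constraints as Statistical Information Sets

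**LEMMA B.1** *Let the ambiguity set $X$ consist of the distributions with feature marginal $p$ that satisfy finitely many inequalities $\langle w,x\rangle\ge b$, each with $w$ rational. There is an SIS, on the same features and a larger state space, whose ambiguity set has the same feature marginal and the same $R$ and $\Gamma$. It fixes the state marginal if $X$ does.*

*Proof.* Total mass is one, so we may shift and rescale each inequality until the entries of $w$ lie in $\{0,1/K,\dots,1\}$, for a common integer $K$. We may then take $b\in[0,1]$.

Replace each state by $K$ copies, and split $x^*$ equally among them. For each feature $f$ and each selection of one copy of every state, report that the selected cells at $f$ have total probability exactly $p_f/K$. Comparing two selections that differ in a single state shows that the copies of a state are equally likely at $f$. These reports therefore describe exactly the equal splittings of the distributions with feature marginal $p$.

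Under such a splitting, $\langle w,x\rangle$ is the probability of the event that contains the first $Kw(i,f)$ copies of each cell $(i,f)$. Each inequality is thus a report about an event.

On equal splittings, a loss on the larger space acts as its average over copies. Every loss on $S$ is such an average. Values, minimax rules and regrets are consequently unchanged. ∎
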